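\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hpsi}{\widehat\psi}

\title{Covariate Balance at No Cost in Effective Sample Size:\\ Nonasymptotic Confidence Intervals under Repulsive Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
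We study nonasymptotic confidence intervals for treatment effects in experiments that balance covariates. At propensity score $\pi$, such intervals have effective sample size $n\pi$ under Bernoulli or complete randomization, whereas the guarantee for the Gram--Schmidt walk design gives only $n\pi^2$. We show that balance need not cost even a constant factor in the classical tail bounds. For arbitrary propensity scores, and covariates in the unit ball of any dimension, we give an explicit design under which every linear statistic satisfies Bennett's inequality and the covariate imbalance is $1$-sub-Gaussian. A version with a fixed number of treated units has the same balance and satisfies every Chernoff bound of sampling with replacement. The constants are optimal, and both designs can be sampled in polynomial time. As a result, the unadjusted Horvitz--Thompson estimator has finite-sample confidence intervals that scale with the regression residuals at effective sample size $n\pi$, with up to $o(n\pi)$ covariates. Its mean squared error is minimax up to constants over all designs with these propensity scores and all estimators.
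\end{abstract}

\section{Introduction}

Randomization lets an experimenter quantify uncertainty without a model for the outcomes. When outcomes are bounded, it yields intervals $C_n$ for the average treatment effect $\psi$ with $\PP(\psi\in C_n)\ge1-\alpha$ at every sample size $n$. Sandoval et al.~\cite{sandoval} observed that the usual intervals of this kind have width of order $1/\sqrt{n\pi^2}$, where $\pi\le 1/2$ is the propensity score. They reduced this to the optimal $1/\sqrt{n\pi}$ under Bernoulli and complete randomization. Freidling~\cite{freidling} sharpened these intervals and extended them to paired, stratified and clustered experiments.

The gap between $n\pi^2$ and $n\pi$ returns when the design balances many covariates. The benchmark for such designs is the Gram--Schmidt walk \cite{bdgl,hssz}. Scale the covariates into the unit ball, and let $s^2(\beta)$ be the mean squared residual of a linear fit with coefficients $\beta$ (see Section~\ref{sec:prelim}). The variance guarantees for the Horvitz--Thompson estimator then have the orders
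\begin{equation}\label{eq:gap}
\underbrace{\frac{s^2(0)}{n\pi}}_{\text{Bernoulli}}
\qquad\text{and}\qquad
\underbrace{\min_\beta\Big\{\frac{s^2(\beta)}{n\pi^2}+\frac{\|\beta\|^2}{(n\pi)^2}\Big\}}_{\text{Gram--Schmidt walk}} .
\end{equation}
The second guarantee replaces outcomes by residuals but loses a factor $\pi$ in effective sample size. Rao and Zhang~\cite{rao} identified this weakness and gave a design that attains the better of the two guarantees in operator norm, up to constants. That still leaves a choice between them. Even at $\pi=1/2$, balance is paid for by a factor in the worst-case variance, which is the balance--robustness trade-off of \cite{hssz}.

We ask how much concentration must be given up to balance covariates. Measured against the classical inequalities of Bennett and Hoeffding, the answer is none. Given vectors $x_i$ in the unit ball, draw the treated set $S$ with probability proportional to
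\begin{equation}\label{eq:intro-design}
\prod_{i\in S}w_i\prod_{\{i,j\}\subseteq S}\big(1-\ip{x_i}{x_j}\big),
\end{equation}
where the weights $w_i$ are chosen so that unit $i$ is treated with a prescribed probability $\pi_i$. Let $Z_i$ indicate that $i\in S$. Our main result, Theorem~\ref{thm:main}, states that for all $r$ and $u$,
\begin{equation}\label{eq:intro-main}
\log\E\exp\Big\{\sum_{i=1}^n(Z_i-\pi_i)\big(r_i+\ip{u}{x_i}\big)\Big\}\le\sum_{i=1}^n\pi_i(e^{r_i}-1-r_i)+\frac{\|u\|^2}{2}.
\end{equation}
The first term is Bennett's bound for independent assignments, applied to the residuals alone. The part explained by the covariates costs only the second term, which does not depend on $n$, the dimension or the propensity scores. If \eqref{eq:intro-design} is restricted to sets of a fixed size, the imbalance remains $1$-sub-Gaussian, and the Hoeffding-style interval of \cite{sandoval} for complete randomization remains valid unchanged.

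The proofs rest on a form of negative dependence that is spectral. Two assignments under \eqref{eq:intro-design} may be positively correlated, but the matrix of pair factors has at most one positive eigenvalue. Section~\ref{sec:ci} explains how this gives both concentration and balance, and derives Hoeffding-style, Bernstein-style and Studentized intervals. Section~\ref{sec:lower} shows that the constants and the resulting rates cannot be improved. Section~\ref{sec:discussion} compares our results with related work, including the recent Ising-model approach to vector balancing of Guo, Spielman and Zhang~\cite{gsz}.

\section{Preliminaries}\label{sec:prelim}

There are $n$ units, indexed by $[n]=\{1,\dots,n\}$. A \emph{design} is a law for the assignment vector $Z\in\{0,1\}^n$, which we identify with the treated set $S=\{i:Z_i=1\}$. Its propensity scores are $\pi_i=\PP(Z_i=1)\in(0,1)$. A design may depend on the covariates but not on the outcomes. Throughout, $\|\cdot\|$ is the Euclidean norm.

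\begin{assumption}
Unit $i$ has fixed potential outcomes $y_i(0),y_i(1)\in[0,1]$ and a known covariate vector $\xi_i\in\R^d$ with $\|\xi_i\|\le1$. We observe $Y_i=y_i(Z_i)$.
\end{assumption}

The dimension $d$ is unrestricted. Only inner products of covariates are used, so the $\xi_i$ may be kernel features. No relation between outcomes and covariates is assumed. The estimand and the Horvitz--Thompson estimator, centered at the midpoint of the outcome range as in \cite{freidling}, are
\[
\psi=\frac1n\sum_{i=1}^n\big(y_i(1)-y_i(0)\big),\qquad
\hpsi=\frac1n\sum_{i=1}^n\Big(Y_i-\frac12\Big)\Big(\frac{Z_i}{\pi_i}-\frac{1-Z_i}{1-\pi_i}\Big).
\]
The estimator is unbiased, because
\begin{equation}\label{eq:linear}
\hpsi-\psi=\sum_{i=1}^n(Z_i-\pi_i)t_i,\qquad t=t(0)+t(1),\qquad t_i(z)=\frac{y_i(z)-1/2}{n\,\PP(Z_i=z)} .
\end{equation}
Put $b_z=\max_i1/(2n\PP(Z_i=z))$ and $b=b_0+b_1$, so that $\|t(z)\|_\infty\le b_z$. When all units have a common propensity score $\pi\le1/2$, we write
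\[
N=n\pi(1-\pi),\qquad c_i=(1-\pi)y_i(1)+\pi y_i(0)-\frac12,\qquad s^2(\beta)=\frac1n\sum_{i=1}^n\big(c_i-\ip{\beta}{\xi_i}\big)^2 .
\]
In that case $t_i=c_i/N$, $|c_i|\le1/2$, $b=1/(2N)$ and $n\pi/2\le N\le n\pi$.

\subsection{Repulsive randomization}

Fix a design parameter $\gamma\in(0,1)$, set $x_i=\sqrt\gamma\,\xi_i$, and define
\[
A(S)=\prod_{\{i,j\}\subseteq S}\big(1-\ip{x_i}{x_j}\big)>0,
\]
where the product runs over unordered pairs of distinct units.

\begin{definition}[Repulsive randomization]
Given weights $w\in(0,\infty)^n$, \emph{repulsive Bernoulli randomization} draws $S\subseteq[n]$ with probability proportional to $A(S)\prod_{i\in S}w_i$. \emph{Repulsive complete randomization} does the same among the sets of a prescribed size $n_1$.
\end{definition}

With zero covariates and equal weights, these are ordinary Bernoulli and complete randomization. In general the weights serve only to produce the desired propensity scores.

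\begin{proposition}\label{prop:sampling}
Let $\pi_1,\dots,\pi_n\in[\delta,1-\delta]$ with $\delta>0$, and in the complete case let $\sum_i\pi_i=n_1$. Each of the two designs has weights that give exactly these propensity scores. The resulting design can be sampled within total variation distance $\varepsilon$ in time polynomial in $n$, $d$, $1/\delta$, $1/(1-\gamma)$ and $1/\varepsilon$.
\end{proposition}

The algorithm and proof are in Appendix~\ref{app:algorithm}. Using the sampler in place of the exact design lowers each coverage probability below by at most $\varepsilon$.

\begin{remark}[Connection to spatially balanced sampling]
Extend $x_i$ to the unit vector $\tilde x_i=(x_i,\sqrt{1-\|x_i\|^2}\,e_i)\in\R^{d+n}$. Then $1-\ip{x_i}{x_j}=\|\tilde x_i-\tilde x_j\|^2/2$ for $i\ne j$, so the design favors treated sets with a large product of squared distances. Sampling in proportion to a product of within-sample distances was proposed for spatial surveys by Benedetti and Piersimoni~\cite{bp}.
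\end{remark}

\section{Confidence Intervals with Balance and the Optimal Effective Sample Size}\label{sec:ci}

We first state the concentration inequalities, which involve no outcomes, and then turn them into confidence intervals.

\subsection{Concentration and balance}

Define the covariate imbalance $\Delta$ and the variance weights $v_i$ by
\[
\Delta=\sum_{i=1}^n(Z_i-\pi_i)x_i,\qquad v_i=v(\pi_i),\qquad v(q)=\frac{q(1-q)}{1-\gamma q}\le q .
\]

\begin{theorem}\label{thm:main}
The following hold for all propensity scores, all $r\in\R^n$ and all $u\in\R^d$.

\noindent\textup{(a)} Under repulsive Bernoulli randomization, $T=\sum_i(Z_i-\pi_i)r_i+\ip u\Delta$ satisfies
\begin{equation}\label{eq:main-a}
\log\E e^{T}\le\sum_{i=1}^n\pi_i(e^{r_i}-1-r_i)+\frac{\|u\|^2}2,
\qquad
\Var T\le\sum_{i=1}^nv_ir_i^2+\|u\|^2 .
\end{equation}
If every $\pi_i\le1/2$, then also
\begin{equation}\label{eq:main-a2}
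\log\E e^{T}\le\sum_{i=1}^nv_i(e^{|r_i|}-1-|r_i|)+\frac{\|u\|^2}2 .
\end{equation}
\textup{(b)} Under repulsive complete randomization,
\begin{equation}\label{eq:main-b}
\E\exp\Big\{\sum_{i=1}^nZ_ir_i\Big\}\le\Big(\sum_{i=1}^n\frac{\pi_i}{n_1}e^{r_i}\Big)^{n_1}
\qquad\text{and}\qquad
\E e^{\ip u\Delta}\le e^{\|u\|^2/2}.
\end{equation}
\end{theorem}

The first bound in \eqref{eq:main-b} is the moment generating function of $n_1$ independent draws with probabilities $\pi_i/n_1$. Hoeffding~\cite{hoeffding} proved this comparison for complete randomization, under which the imbalance can be of order $\sqrt{n_1}$. Here it holds while the imbalance in each fixed direction is of order one. Taking a subsequential limit as $\gamma\uparrow1$ gives designs satisfying \eqref{eq:intro-main} and \eqref{eq:main-b} for any vectors in the closed unit ball.

The proof is in Appendix~\ref{app:main}. We sketch part (b), which shows why one property of the design gives both conclusions.

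\begin{proof}[Proof sketch for part \textup{(b)}]
Fix all but two of the treated units. Up to a positive diagonal scaling, the probabilities of the remaining pair form the matrix $\mathbf 1\mathbf 1^\top-J$, where $J$ is the Gram matrix of the $\tilde x_i$. This matrix has at most one positive eigenvalue. By the theory of Lorentzian polynomials \cite{alov,bh}, the same is then true of the Hessian of the design's generating polynomial. The first inequality follows from a tangent-plane bound.

For balance, we apply the same fact to a larger population. Add fictitious units of weight zero at the origin and at a point $y$, and allow two more treated units. A fictitious unit at $y$ interacts with the real treated set through $P_y=\prod_{i\in S}(1-\ip y{x_i})$. The eigenvalue condition, restricted to the fictitious units, is the reverse Cauchy--Schwarz inequality
\[
(1-\|y\|^2)\,\E P_y^2\le(\E P_y)^2 .
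\]
Letting $y\to0$ gives $\Cov(\Delta)\preceq I$. This holds for all weights, and so under every exponential tilt. Hence $\Delta$ is sub-Gaussian.
\end{proof}

\subsection{Hoeffding-style and Bernstein-style confidence intervals}

For a common propensity score, let $\omega(\beta)$ be the difference between the largest and smallest of the residuals $c_i-\ip\beta{\xi_i}$. Note that $\omega(0)\le1$.

\begin{theorem}\label{thm:hoeffding}
Consider repulsive complete randomization with common propensity score $\pi=n_1/n\le1/2$, so that $\hpsi$ is the difference in means. With probability at least $1-\alpha$,
\[
|\hpsi-\psi|\le\inf_\beta\bigg\{\frac{\omega(\beta)}{1-\pi}\sqrt{\frac{\log(2/\alpha)}{2n\pi}}+\frac{\|\beta\|}{N}\sqrt{\frac{2\log(2/\alpha)}{\gamma}}\bigg\}.
\]
In particular, $\big[\hpsi\pm(1-\pi)^{-1}\sqrt{\log(2/\alpha)/(2n\pi)}\,\big]$ is a $(1-\alpha)$-confidence interval for $\psi$.
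\end{theorem}

The half-width of this interval does not depend on $\gamma$ or the covariates. It never exceeds the half-width $\sqrt{2\log(2/\alpha)/(n\pi)}$ obtained in \cite{sandoval} without balance. As $\pi\to0$, its ratio to the Hoeffding--Serfling half-width of \cite{freidling} tends to one. The actual error adapts to the covariates: it is of order $\|\beta\|/(n\pi)$ when the outcomes are linear in them.

To adapt to the variance of the residuals, define the ridge norm on $\R^n$ by
\begin{equation}\label{eq:ridge}
R(a)^2=\min_{u\in\R^d}\Big\{\sum_{i=1}^nv_i\big(a_i-\ip u{x_i}\big)^2+\|u\|^2\Big\}.
\end{equation}

\begin{theorem}\label{thm:bernstein}
Consider repulsive Bernoulli randomization with every $\pi_i\le1/2$. Then $\Var\hpsi\le R(t)^2$, and for each $\ell>0$, with probability at least $1-2e^{-\ell}$,
\[
|\hpsi-\psi|\le\Big(\sqrt{2\ell}+\frac{\sqrt\gamma\,\ell}3\Big)R(t)+\frac{b\ell}3 .
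\]
For a common propensity score $\pi$,
\begin{equation}\label{eq:variance}
R(t)^2=\min_\beta\Big\{\frac{s^2(\beta)}{(1-\gamma\pi)N}+\frac{\|\beta\|^2}{\gamma N^2}\Big\}.
\end{equation}
\end{theorem}

For fixed $\gamma$, \eqref{eq:variance} has the better feature of each guarantee in \eqref{eq:gap}. The quantity $s^2(\beta)/N$ is exactly the variance that Bernoulli randomization would give if the linear part $\ip\beta{\xi_i}$ were known and subtracted in advance. The residual term is larger only by the factor $1/(1-\gamma\pi)$, so the balance--robustness trade-off vanishes as $\pi\to0$.

\subsection{Studentized variance-adaptive confidence intervals}

The norm $R(t)$ involves both potential outcomes. It can be bounded from the data by one ridge regression in each arm, without sample splitting. For $z\in\{0,1\}$ define the observable quantity
\[
\widehat R_z^2=\min_{u\in\R^d}\Big\{\sum_{i:Z_i=z}\frac{v_i}{\PP(Z_i=z)}\big(t_i(z)-\ip u{x_i}\big)^2+\|u\|^2\Big\}.
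\]

\begin{theorem}\label{thm:stud}
Consider repulsive Bernoulli randomization with every $\pi_i\le1/2$. For $0<\alpha'<\alpha<1$, put $\ell=\log(2/(\alpha-\alpha'))$, $\ell'=\log(8/\alpha')$ and
\[
\overline R=\big(1+2\sqrt{\gamma\ell'}\big)^2\big(\widehat R_0+\widehat R_1+3b\sqrt{\ell'}\big),\qquad
H_n=\Big(\sqrt{2\ell}+\frac{\sqrt\gamma\,\ell}3\Big)\overline R+\frac{b\ell}3 .
\]
Then $[\hpsi\pm H_n]$ is a $(1-\alpha)$-confidence interval for $\psi$, for every $n$ and $d$.
\end{theorem}

To describe the width, take a covariate matrix that includes an intercept. Let $h$ be its largest leverage score, and let $\sigma_z^2$ be the mean squared residual of the least-squares fit of $y(z)$ over all $n$ units. Orthonormalize the columns, and let $\xi_i$ be the $i$th row divided by $\sqrt h$.

\begin{corollary}\label{cor:scaling}
Fix $\alpha$, and consider a sequence of experiments with common propensity score $\pi\le1/2$ and $h/\pi\to0$. Take $\gamma=\sqrt{h/\pi}$ and let $\alpha'\to0$ slowly enough. Then, with probability tending to one,
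\[
H_n\le\sqrt{2\log(2/\alpha)\Big(\frac{\sigma_1^2}{n\pi}+\frac{\sigma_0^2}{n(1-\pi)}\Big)}+o\Big(\frac1{\sqrt{n\pi}}\Big).
\]
\end{corollary}

The variance here is Neyman's bound computed from the population regression residuals. When the leverage scores are comparable, $h\asymp d/n$ and the condition is $d=o(n\pi)$. The number of covariates therefore needs only to be of smaller order than the number of treated units, with no logarithmic loss.

\section{Information-Theoretic Lower Bounds}\label{sec:lower}

We first show that no other design improves the constants in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:constants}
\textup{(i)} Let $a,a'>0$. Suppose that for all propensity scores and all $x_i$ in the open unit ball, some design with those propensity scores satisfies $\Var T\le a\sum_i\pi_ir_i^2+a'\|u\|^2$ for all $r,u$. Then $a\ge1$, and $a=1$ forces $a'\ge1$.

\noindent\textup{(ii)} For $n_1=1$, every design attains equality in the first bound of \eqref{eq:main-b}. No variance proxy smaller than one can be guaranteed in the second bound by any fixed-size design.

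\noindent\textup{(iii)} For any covariates and any design with common propensity score $\pi$, some $a\ne0$ has $\Var\ip aZ\ge(1-\gamma\pi)R(a)^2$.
\end{proposition}

Both terms of \eqref{eq:variance} are also necessary when the estimator is arbitrary. Let $\mathcal Y(\sigma,M)$ be the set of potential outcomes for which some $\beta$ has $s^2(\beta)\le\sigma^2$ and $\|\beta\|\le M$. With $\gamma=1/2$, Theorem~\ref{thm:bernstein} gives, for all covariates,
\[
\sup_{\mathcal Y(\sigma,M)}\E(\hpsi-\psi)^2\le\frac{3\sigma^2}{n\pi}+\frac{8M^2}{(n\pi)^2}.
\]

\begin{theorem}\label{thm:minimax}
Let $\pi\le1/2$, $0\le\sigma\le1/4$ and $1\le M^2\le n\pi$. There are covariates in the unit ball such that every design with common propensity score $\pi$ and every estimator $\widetilde\psi$ satisfy
\[
\sup_{\mathcal Y(\sigma,M)}\E(\widetilde\psi-\psi)^2\ge\max\Big\{\frac{2\sigma^2}{9n\pi},\ \frac{M^2}{128(n\pi)^2}\Big\}.
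\]
\end{theorem}

Both results are proved in Appendix~\ref{app:lower}. At $M^2=n\pi$, the lower bound reaches the order $1/(n\pi)$ that is attainable without covariates.

\section{Discussion}\label{sec:discussion}

The effective sample size $n\pi$ found in \cite{sandoval} is compatible with an imbalance of constant order in any dimension, and the constants in the Bennett and Hoeffding bounds are preserved. Theorem~\ref{thm:main} can also be read as a result on rounding a fractional point. At $\pi_i=1/2$ it contains the sub-Gaussian form of Banaszczyk's vector balancing theorem \cite{banaszczyk,dgln}, first made algorithmic in \cite{bdgl}. It adds that the rounding can keep the Poisson bound at every starting point, and can keep the number of ones.

The closest work in method is that of Guo, Spielman and Zhang~\cite{gsz}. They obtain sub-Gaussian vector balancing from an Ising model and give a spectral criterion for rapid mixing under arbitrary external fields. Repulsive Bernoulli randomization is also a pairwise model, and priority for using such a model to balance vectors is theirs. Sub-Gaussianity of the assignment vector is not enough for our purpose, since the best variance proxy of a Bernoulli$(\pi)$ variable has order $1/\log(1/\pi)$. Two other methods address small probabilities. Bansal~\cite{bansal} combines iterated rounding with Bernstein-type tails, and kernel thinning~\cite{dm} reaches small sampling fractions by repeated halving. Their guarantees carry constant or logarithmic losses. To our knowledge, the lossless inequalities \eqref{eq:main-a} and \eqref{eq:main-b} are new. For rerandomization \cite{mr}, Wang and Li~\cite{wl} establish the ideal regression precision asymptotically, generally with $o(\log n)$ covariates.

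Our tools are borrowed. The Bochner identity behind part (a) is of the kind introduced by Boudou et al.~\cite{bcdp}. Kondratiev, Kuna and Ohlerich~\cite{kko} used it to prove a spectral gap for particle systems in which one minus the pair factor is positive definite. We keep the term that is discarded in such a gap estimate, and it supplies the balance. Part (b) relies on \cite{alov,bh}, and its tangent-plane step is the argument for entropic independence in \cite{ajkpv}.

Some limitations remain. Part (b) lacks the finite-population factor $1-\pi$, which part (a) nearly recovers. At $\pi=1/2$, the Gram--Schmidt walk tuned to the same residual term has half of our penalty term, so our gain is at small or unequal propensity scores. Our intervals use $\sqrt{2\log(2/\alpha)}$ in place of the normal quantile. Finally, the designs need all covariates in advance, and we do not know whether \eqref{eq:intro-main} can be achieved online.

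\appendix

\section{Repulsive randomization algorithm}\label{app:algorithm}

Write $S+i=S\cup\{i\}$ and $S-i=S\setminus\{i\}$, and define
\begin{equation}\label{eq:rates}
\rho_i(S)=w_i\prod_{j\in S}\big(1-\ip{x_i}{x_j}\big)\quad(i\notin S),\qquad\rho_i(S)=0\quad(i\in S).
\end{equation}
For given weights, the two designs are the stationary laws of the following chains.
\begin{itemize}
\item \emph{Bernoulli.} Pick $i\in[n]$ uniformly. Treat it with probability $\rho_i(S-i)/(1+\rho_i(S-i))$, and otherwise assign it to control.
\item \emph{Complete.} Remove a uniformly chosen $i\in S$. Then add a unit $j$ with probability proportional to $\rho_j(S-i)$.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:sampling}]
\emph{Existence.} This is the standard maximum-entropy argument; see \cite{sv}. Let $\mu_\theta$ be the design with weights $e^{\theta_i}$, and let $\boldsymbol\pi=(\pi_i)$. Restrict $\theta$ to $\mathbf 1^\perp$ in the complete case. The function $\Phi(\theta)=\log\E_{\mu_0}e^{\ip\theta{Z-\boldsymbol\pi}}$ is convex, with gradient $\E_{\mu_\theta}Z-\boldsymbol\pi$. Every admissible assignment has $\mu_0$-probability at least $e^{-Q}$, where $Q=n\log2+n^2\log(2/(1-\gamma))$. The point $\boldsymbol\pi+\delta\theta/\|\theta\|$ lies in the convex hull of the admissible assignments, so $\Phi(\theta)\ge\delta\|\theta\|-Q$. Since $\Phi(0)=0$, there is a minimizer $\theta^*$ with $\|\theta^*\|\le Q/\delta$. Its propensity scores are $\boldsymbol\pi$.

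\emph{Sampling for given weights.} Lemmas~\ref{lem:bochner} and~\ref{lem:lorentz} below hold for arbitrary weights. By \eqref{eq:gap-gibbs}, the Bernoulli chain has spectral gap at least $(1-\gamma)/n$, so it mixes in polynomial time when $\|\theta\|\le Q/\delta$. The complete chain is the down-up walk. For a law on $n_1$-subsets with a log-concave generating polynomial, this walk reaches total variation distance $\varepsilon$ in $O(n_1\log(n_1/\varepsilon))$ steps from any state in the support \cite{alovv}. Lemma~\ref{lem:lorentz} supplies the log-concavity.

\emph{Finding the weights.} For $Z\sim\mu_\theta$, the vector $Z-\boldsymbol\pi$ is an unbiased gradient of $\Phi$ with norm at most $\sqrt n$. After $m$ steps of projected stochastic gradient descent on the ball of radius $Q/\delta$, the averaged iterate satisfies $\E\Phi(\bar\theta)-\Phi(\theta^*)=O\big((Q/\delta)\sqrt{n/m}\big)$ \cite{njls}. Moreover, $\Phi(\theta)-\Phi(\theta^*)=\mathrm{KL}(\mu_{\theta^*}\|\mu_\theta)$. By Pinsker's inequality, a final draw from $\mu_{\bar\theta}$ has law within $\varepsilon/2$ of $\mu_{\theta^*}$ for a polynomial $m$. Replacing each of the $m+1$ exact draws by a chain run to accuracy $\varepsilon/(2m+2)$ costs at most another $\varepsilon/2$.
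\end{proof}

\section{Proofs of the concentration inequalities}\label{app:main}

Define the matrix $J$ by $J_{ij}=\ip{x_i}{x_j}$ for $i\ne j$ and $J_{ii}=1$. It is positive semidefinite, because
\begin{equation}\label{eq:J}
a^\top Ja=\Big\|\sum_ia_ix_i\Big\|^2+\sum_i(1-\|x_i\|^2)a_i^2 .
\end{equation}
We use repeatedly that tilting either design by $e^{\ip\theta Z}$ only replaces $w_i$ by $w_ie^{\theta_i}$.

\subsection{Repulsive Bernoulli randomization}

\begin{lemma}\label{lem:bochner}
Consider repulsive Bernoulli randomization with arbitrary weights, and let $q_i=\E Z_i$. For any function $F$ of $Z$, put $\delta_i=\Cov(F,Z_i)$. Then
\begin{align}
\Var F&\ge\sum_i\frac{\delta_i^2}{v(q_i)}+\Big\|\sum_i\delta_ix_i\Big\|^2,\label{eq:dual}\\
(1-\gamma)\Var F&\le\sum_i\E\Var(F\mid Z_j,\,j\ne i).\label{eq:gap-gibbs}
\end{align}
\end{lemma}

\begin{proof}
Let $\mu$ be the design. By \eqref{eq:rates}, for $i\notin S$ and every $j$, including $j=i$,
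\begin{equation}\label{eq:ratios}
\mu(S+i)=\mu(S)\rho_i(S),\qquad\rho_j(S+i)=\rho_j(S)(1-J_{ij}).
\end{equation}
In particular $\E\rho_i=q_i$. Put $\nabla_if(S)=f(S+i)-f(S)$ and $\nabla_{ij}=\nabla_i\nabla_j=\nabla_j\nabla_i$. Consider the irreducible birth-and-death generator
\[
Lf(S)=\sum_j\rho_j(S)\nabla_jf(S)-\sum_{j\in S}\nabla_jf(S-j).
\]
The first identity in \eqref{eq:ratios} gives, for all $f$ and $g$,
\begin{equation}\label{eq:dirichlet}
-\E[g\,Lf]=\E\sum_i\rho_i\,\nabla_if\,\nabla_ig .
\end{equation}

\emph{Step 1: A Bochner identity.} For $i\notin S$, the second identity in \eqref{eq:ratios} gives
\begin{align*}
-\nabla_iLf(S)={}&\nabla_if(S)+\sum_jJ_{ij}\rho_j(S)\nabla_jf(S)\\
&-\sum_j(1-J_{ij})\rho_j(S)\nabla_{ij}f(S)+\sum_{j\in S}\nabla_{ij}f(S-j).
\end{align*}
Multiply by $\rho_i(S)\nabla_if(S)$, sum over $i$, and take expectations. By \eqref{eq:dirichlet}, the left side becomes $\E(Lf)^2$. In the last term, replace $S$ by $S+j$ and apply \eqref{eq:ratios}. That term becomes
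\[
\E\sum_{i,j}(1-J_{ij})\rho_i(S)\rho_j(S)\,\nabla_if(S+j)\,\nabla_{ij}f(S).
\]
Since $\nabla_if(S+j)-\nabla_if(S)=\nabla_{ij}f(S)$, it combines with the third term into a sum of squares. Writing $a_i=\rho_i\nabla_if$, we obtain
\[
\E(Lf)^2=\E\sum_i\rho_i(\nabla_if)^2+\E\,a^\top Ja+\E\sum_{i,j}(1-J_{ij})\rho_i\rho_j(\nabla_{ij}f)^2 .
\]
The last sum is nonnegative. By irreducibility we can choose $f$ with $-Lf=F-\E F$. Then \eqref{eq:J} yields
\begin{equation}\label{eq:bochner}
\Var F\ge\sum_i\E\big[\rho_i(\nabla_if)^2\big]+(1-\gamma)\sum_i\E a_i^2+\E\Big\|\sum_ia_ix_i\Big\|^2 .
\end{equation}

\emph{Step 2: Proof of \eqref{eq:dual}.} Taking $g=Z_i$ in \eqref{eq:dirichlet} shows that $\E a_i=\delta_i$. Recall that $\E\rho_i=q_i$ and that $a_i$ vanishes when $Z_i=1$. The Cauchy--Schwarz inequality therefore gives
\[
\E\big[\rho_i(\nabla_if)^2\big]\ge\frac{\delta_i^2}{q_i},\qquad\E a_i^2\ge\frac{\delta_i^2}{1-q_i}.
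\]
Apply Jensen's inequality to the last term of \eqref{eq:bochner}, and use $1/q+(1-\gamma)/(1-q)=1/v(q)$.

\emph{Step 3: Proof of \eqref{eq:gap-gibbs}.} By \eqref{eq:bochner}, $(1-\gamma)\E\sum_i\rho_i(1+\rho_i)(\nabla_if)^2\le\Var F$. By \eqref{eq:dirichlet} and Cauchy--Schwarz,
\[
(\Var F)^2=\Big(\E\sum_i\rho_i\nabla_if\,\nabla_iF\Big)^2\le\frac{\Var F}{1-\gamma}\sum_i\E\Big[\frac{\rho_i}{1+\rho_i}(\nabla_iF)^2\Big].
\]
The $i$th summand on the right equals $\E\Var(F\mid Z_j,\,j\ne i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(a)}]
Take $F=T$ in Lemma~\ref{lem:bochner}. Then $\Var T=\sum_ir_i\delta_i+\ip u{\sum_i\delta_ix_i}$, so Cauchy--Schwarz and \eqref{eq:dual} give the variance bound in \eqref{eq:main-a}.

Let $\Lambda(\theta)=\log\E e^{\ip\theta Z}$, with convex conjugate $\Lambda^*$. The design has full support, so $\nabla\Lambda$ is a diffeomorphism from $\R^n$ onto $(0,1)^n$. Also $\nabla^2\Lambda^*(q)=C_q^{-1}$, where $C_q$ is the covariance matrix of the tilted design with mean $q$. Apply \eqref{eq:dual} to that design with $F=\ip{C_q^{-1}\delta}Z$, for arbitrary $\delta\in\R^n$. This gives
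\[
\delta^\top\nabla^2\Lambda^*(q)\,\delta\ge\sum_i\frac{\delta_i^2}{v(q_i)}+\Big\|\sum_i\delta_ix_i\Big\|^2 .
\]
Both $\Lambda^*$ and its gradient vanish at $\boldsymbol\pi=(\pi_i)$. Integrating twice along the segment from $\boldsymbol\pi$ to $q$,
\[
\Lambda^*(q)\ge\sum_iI_i(q_i)+\frac12\Big\|\sum_i(q_i-\pi_i)x_i\Big\|^2,\qquad I_i(p)=\int_{\pi_i}^p\frac{p-s}{v(s)}\,ds .
\]
With $\theta_i=r_i+\ip u{x_i}$, convex duality now gives
\[
\log\E e^T=\sup_{q\in(0,1)^n}\big\{\ip\theta{q-\boldsymbol\pi}-\Lambda^*(q)\big\}\le\sum_i\sup_{0<p<1}\big\{r_i(p-\pi_i)-I_i(p)\big\}+\frac{\|u\|^2}2 .
\]
Since $v(s)\le s$, we have $I_i(p)\ge p\log(p/\pi_i)-p+\pi_i$. The $i$th supremum is thus at most $\pi_i(e^{r_i}-1-r_i)$, which proves \eqref{eq:main-a}.

Now let $\pi_i\le1/2$. The function $v$ increases on $[0,1/2]$, while $v(s)/s$ decreases and is at most one. Hence $v(s)\le v_i+|s-\pi_i|$ for all $s$. With $\tau=|p-\pi_i|$, it follows that $I_i(p)\ge(v_i+\tau)\log(1+\tau/v_i)-\tau$. The $i$th supremum is then at most $v_i(e^{|r_i|}-1-|r_i|)$, which proves \eqref{eq:main-a2}.
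\end{proof}

\subsection{Repulsive complete randomization}

We use the following special case of the characterization of Lorentzian polynomials \cite[Section~2]{bh}; see also \cite{alov}.

\begin{theorem}[\cite{alov,bh}]\label{thm:bh}
Let $2\le k\le n$ and $g(z)=\sum_{S\subseteq[n],\,|S|=k}a_S\prod_{i\in S}z_i$, with every $a_S>0$. Suppose that for every set $U$ of size $k-2$, the Hessian of the quadratic $(\prod_{i\in U}\partial_i)g$ has at most one positive eigenvalue. Then $g$ is log-concave on $(0,\infty)^n$, and $\nabla^2g(z)$ has at most one positive eigenvalue at every $z\in[0,\infty)^n$.
\end{theorem}

\begin{lemma}\label{lem:lorentz}
For any vectors $x_1,\dots,x_n$ in the open unit ball and any $2\le k\le n$, the polynomial $g_k(z)=\sum_{|S|=k}A(S)\prod_{i\in S}z_i$ satisfies the conclusions of Theorem~\ref{thm:bh}.
\end{lemma}

\begin{proof}
Fix $U$ of size $k-2$, and put $p_i=\prod_{j\in U}(1-\ip{x_i}{x_j})$ for $i\notin U$. The Hessian in question vanishes in the rows and columns indexed by $U$. On the remaining indices it equals
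\[
A(U)\,\diag(p)\,(\mathbf 1\mathbf 1^\top-J)\,\diag(p).
\]
The diagonal entries are correct because $J_{ii}=1$. By \eqref{eq:J}, the matrix $\mathbf 1\mathbf 1^\top-J$ is negative semidefinite on $\mathbf 1^\perp$, so it has at most one positive eigenvalue.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(b)}]
Write $k=n_1$.

\emph{Step 1: Comparison with independent draws.} The function $G(z)=\big(\E\prod_{i\in S}z_i\big)^{1/k}$ is positive and homogeneous of degree one on $(0,\infty)^n$. It is log-concave, by Lemma~\ref{lem:lorentz} if $k\ge2$ and trivially if $k=1$. A positive, quasi-concave function that is homogeneous of degree one is concave. So $G$ lies below its tangent plane at $\mathbf 1$, that is, $G(z)\le\sum_i\pi_iz_i/k$. Take $z_i=e^{r_i}$.

\emph{Step 2: Fictitious units.} Let the weights $w$ be arbitrary, and fix $y\in\R^d$ with $\|y\|<1$ and an integer $m\ge2$. Enlarge the population by $m$ units with vector $0$ and $m$ units with vector $y$. Let $\tilde g$ be the polynomial of degree $k+2$ from Lemma~\ref{lem:lorentz} for the enlarged population. Evaluate its Hessian at the point that equals $w$ on the real units and $0$ on the new ones. For two distinct new units with vectors $y',y''$, the Hessian entry is
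\[
g_k(w)\,\big(1-\ip{y'}{y''}\big)\,\E[P_{y'}P_{y''}],\qquad P_y=\prod_{i\in S}\big(1-\ip y{x_i}\big),
\]
where the expectation is under the original design with $k$ treated units. The diagonal entries are zero. Restrict the Hessian form to the span of the indicator vectors of the two new groups. After division by $m^2g_k(w)$, its matrix is
\[
\begin{pmatrix}1-\frac1m&\E P_y\\[2pt]\E P_y&(1-\frac1m)(1-\|y\|^2)\,\E P_y^2\end{pmatrix}.
\]
This matrix has a positive diagonal and at most one positive eigenvalue, so its determinant is nonpositive. Letting $m\to\infty$ gives $(1-\|y\|^2)\E P_y^2\le(\E P_y)^2$, or equivalently
\[
\Var P_y\le\|y\|^2\,\E P_y^2 .
\]
Put $y=\varepsilon u$. Then $P_y=1-\varepsilon\sum_iZ_i\ip u{x_i}+O(\varepsilon^2)$, uniformly over the finitely many assignments. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ gives $\Var\ip u\Delta\le\|u\|^2$.

\emph{Step 3: Tilting.} The function $\lambda\mapsto\log\E e^{\lambda\ip u\Delta}$ and its derivative vanish at zero. Its second derivative is the variance of $\ip u\Delta$ under a tilted design, which is at most $\|u\|^2$ by Step 2. Integrating twice over $[0,1]$ completes the proof.
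\end{proof}

\section{Proofs of confidence intervals}

We use Bernstein's inequality in the following form \cite[Section~2.4]{blm}. If $\log\E e^{\lambda X}\le\lambda^2V/(2-2\lambda B/3)$ for $0\le\lambda<3/B$, then $\PP(X>\sqrt{2V\ell}+B\ell/3)\le e^{-\ell}$. For $|s|<3$ we have
\begin{equation}\label{eq:elementary}
e^s-1-s\le e^{|s|}-1-|s|\le\frac{s^2}{2(1-|s|/3)} .
\end{equation}
So \eqref{eq:main-a} with $u=0$ shows that, for each fixed $a\in\R^n$, with probability at least $1-e^{-\ell}$,
\begin{equation}\label{eq:bern}
\sum_i(Z_i-\pi_i)a_i\le\Big(2\ell\sum_i\pi_ia_i^2\Big)^{1/2}+\frac{\ell\|a\|_\infty}3 .
\end{equation}

\subsection{Hoeffding-style and Bernstein-style intervals}

\begin{proof}[Proof of Theorem~\ref{thm:hoeffding}]
For any $\beta$,
\[
N(\hpsi-\psi)=\sum_i(Z_i-\pi)\big(c_i-\ip\beta{\xi_i}\big)+\gamma^{-1/2}\ip\beta\Delta .
\]
By \eqref{eq:main-b} and Hoeffding's lemma, the two terms are sub-Gaussian with variance proxies $\tau_1^2=n\pi\,\omega(\beta)^2/4$ and $\tau_2^2=\|\beta\|^2/\gamma$. By H\"older's inequality, their sum has variance proxy $(\tau_1+\tau_2)^2$. Take the infimum over $\beta$ and apply the Chernoff bound to both tails.
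\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bernstein}]
Let $u$ attain the minimum defining $R(t)$, and put $r_i=t_i-\ip u{x_i}$. By \eqref{eq:linear}, $\hpsi-\psi=T$, so \eqref{eq:main-a} gives the variance bound. Since $\|u\|\le R(t)$, we have $\|r\|_\infty\le B:=b+\sqrt\gamma R(t)$. By \eqref{eq:main-a2} and \eqref{eq:elementary}, Bernstein's inequality applies to $T$ and to $-T$, with $V=R(t)^2$ and this $B$. Formula \eqref{eq:variance} follows from the substitution $u=\beta/(\sqrt\gamma N)$ in \eqref{eq:ridge}.
\end{proof}

\subsection{Studentized interval}

We first extend \eqref{eq:bern} to vectors. The proof combines a scalar inequality of Delyon~\cite{delyon} with the Gaussian change of measure used in \cite{cg}.

\begin{lemma}\label{lem:vector}
Let $g_i\in\R^d$ and $W\ge(\sum_i\pi_i\|g_i\|^2)^{1/2}+\sqrt{\ell/2}\,\max_i\|g_i\|$. With probability at least $1-2e^{-\ell}$, the vector $G=\sum_i(Z_i-\pi_i)g_i$ satisfies $\|G\|\le(1+\sqrt{2\ell})W$.
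\end{lemma}

\begin{proof}
We may assume $W>0$. For all real $a$ we have $e^{a-a^2/6}\le1+a+a^2/3$. Indeed, $\log(1+a+a^2/3)-a+a^2/6$ vanishes at zero and has derivative $a^3/(9+9a+3a^2)$, which has the sign of $a$. Applying \eqref{eq:main-a} with $r_i=a_i-a_i^2/6$ and $u=0$ gives
\[
\E e^{\Psi(a)}\le1,\qquad\Psi(a)=\sum_i(Z_i-\pi_i)a_i-\frac16\sum_i(Z_i+2\pi_i)a_i^2 .
\]
Let $\tau=(2\ell)^{1/4}$ and $a_i=(\tau/W)\ip\zeta{g_i}$, where $\zeta$ is an independent standard Gaussian vector. By Markov's inequality, $\log\E_\zeta e^{\Psi(a)}\le\ell$ with probability at least $1-e^{-\ell}$. By \eqref{eq:bern}, $\sum_iZ_i\|g_i\|^2\le W^2$ with probability at least $1-e^{-\ell}$.

Suppose both events occur and $G\neq0$. Change the mean of $\zeta$ to $\tau G/\|G\|$, at relative entropy $\tau^2/2$. Under the new law, $\E_\zeta a_i^2\le(\tau/W)^2(1+\tau^2)\|g_i\|^2$. Jensen's inequality gives
\[
\frac{\tau^4}2=\ell\ge\frac{\tau^2\|G\|}W-\frac{\tau^2(1+\tau^2)}2-\frac{\tau^2}2 ,
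\]
which rearranges to $\|G\|\le(1+\tau^2)W$.
\end{proof}

\begin{lemma}\label{lem:ridge}
Under the conditions of Theorem~\ref{thm:stud}, fix $z\in\{0,1\}$ and any $\ell\ge1$. With probability at least $1-4e^{-\ell}$,
\[
R(t(z))\le(1+2\sqrt{\gamma\ell})^2\big(\widehat R_z+3b_z\sqrt\ell\big)
\quad\text{and}\quad
\widehat R_z\le(1+\sqrt{\gamma\ell})R(t(z))+b_z\sqrt\ell .
\]
\end{lemma}

\begin{proof}
Write $R=R(t(z))$. Let $u$ be the minimizer in \eqref{eq:ridge}, and put $r_i=t_i(z)-\ip u{x_i}$ and $B=\|r\|_\infty\le b_z+\sqrt\gamma R$. The normal equations give $u=\sum_iv_ir_ix_i$, and hence $\sum_iv_ir_it_i(z)=R^2$.

The weight of unit $i$ in $\widehat R_z^2$ is $\hat v_i=v_i+\kappa_i(Z_i-\pi_i)\ge0$, where $\kappa_i=v_i/\pi_i$ if $z=1$ and $\kappa_i=-v_i/(1-\pi_i)$ if $z=0$. Since $v_i\le\pi_i\le1/2$, we have $|\kappa_i|\le1$ and $\pi_i\kappa_i^2\le v_i$. Set
\[
\varepsilon=b_z\sqrt{\ell/2},\qquad K_1=1+\sqrt{\gamma\ell/2},\qquad K_2=1+\sqrt\gamma(1+\sqrt{2\ell}),\qquad\widetilde R=R+B\sqrt{\ell/2},
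\]
so that $\widetilde R\le K_1R+\varepsilon$. Apply \eqref{eq:bern} to $\kappa_ir_i^2$ and to $-\kappa_ir_it_i(z)$, and apply Lemma~\ref{lem:vector} to $g_i=\kappa_ir_ix_i$ with $W=\sqrt\gamma\widetilde R$. With probability at least $1-4e^{-\ell}$,
\begin{gather*}
\sum_i\hat v_ir_i^2+\|u\|^2\le\widetilde R^2,\qquad\Big\|\sum_i\hat v_ir_ix_i-u\Big\|\le(K_2-1)\widetilde R,\\
\sum_i\hat v_ir_it_i(z)\ge R^2-2\varepsilon R-\tfrac23\varepsilon\big(\varepsilon+(K_1-1)R\big)\ge(R-3K_1\varepsilon)(R+\varepsilon).
\end{gather*}
The first of these gives $\widehat R_z\le\widetilde R$, which implies the second claim. Let $\hat u$ attain the minimum defining $\widehat R_z$. By Cauchy--Schwarz and the triangle inequality,
\begin{align*}
\sum_i\hat v_ir_it_i(z)&=\sum_i\hat v_ir_i\big(t_i(z)-\ip{\hat u}{x_i}\big)+\Big\langle\hat u,\sum_i\hat v_ir_ix_i\Big\rangle\\
&\le\widehat R_z\Big(\sum_i\hat v_ir_i^2+\Big\|\sum_i\hat v_ir_ix_i\Big\|^2\Big)^{1/2}\le\widehat R_zK_2\widetilde R\le K_1K_2\widehat R_z(R+\varepsilon).
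\end{align*}
Therefore $R\le K_1K_2\widehat R_z+3K_1\varepsilon$. For $\ell\ge1$ we have $K_1+K_2\le2+4\sqrt{\gamma\ell}$, so $K_1K_2\le(1+2\sqrt{\gamma\ell})^2$. This proves the first claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stud}]
The function $R^2$ is a positive semidefinite quadratic form, so $R(t)\le R(t(0))+R(t(1))$. Lemma~\ref{lem:ridge}, applied to both arms with $\ell'$ in place of $\ell$, gives $R(t)\le\overline R$ with probability at least $1-\alpha'$. Combine this with Theorem~\ref{thm:bernstein} by a union bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scaling}]
We have $\gamma\to0$, and $N\to\infty$ because $h\ge1/n$. Let $\beta_z$ be the least-squares coefficients of $y(z)-1/2$ on the $\xi_i$. Since $\sum_i\xi_i\xi_i^\top=I/h$, we have $\|\beta_z\|^2\le nh/4$. The substitution that gave \eqref{eq:variance} yields
\[
N\,R(t(1))^2\le(1-\pi)^2\Big(\frac{\sigma_1^2}{1-\gamma\pi}+\frac{h}{4\gamma\pi(1-\pi)}\Big)=(1-\pi)^2\sigma_1^2+o(1).
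\]
Likewise $N\,R(t(0))^2\le\pi^2\sigma_0^2+o(1)$. Choose $\alpha'\to0$ so that $\gamma\ell'\to0$ and $\ell'/N\to0$. By the second inequality of Lemma~\ref{lem:ridge}, with probability at least $1-\alpha'$,
\[
\sqrt N\,H_n\le\sqrt{2\log(2/\alpha)}\,\big((1-\pi)\sigma_1+\pi\sigma_0\big)+o(1).
\]
Finally, $((1-\pi)\sigma_1+\pi\sigma_0)^2\le(1-\pi)\sigma_1^2+\pi\sigma_0^2$.
\end{proof}

\section{Proofs of lower bounds}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:constants}]
(i) Take $n=d=1$, so that the design is determined by $\pi$, and let $x_1\uparrow1$. The hypothesis becomes $\pi(1-\pi)(r+u)^2\le a\pi r^2+a'u^2$. Taking $u=0$ gives $a\ge1-\pi$. If $a=1$, taking $r=1$ and $u=\pi/a'$ gives $a'\ge1-\pi$. Let $\pi\to0$.

(ii) The first statement is immediate. For the second, take $n=2$, $n_1=1$, $\pi_1=\pi_2=1/2$ and $x_1=-x_2=\sqrt\gamma$. The only such design has $\Var\Delta=\gamma$, which can be arbitrarily close to one.

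(iii) For $a=e_1$, we have $\Var\ip aZ=\pi(1-\pi)=(1-\gamma\pi)v(\pi)$ and $R(a)^2\le v(\pi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $d=\lfloor2M^2\rfloor\ge M^2$ and $m=\lfloor1/(2\pi)\rfloor\ge1/(4\pi)$. Since $dm\le n$, we can form $d$ disjoint batches of $m$ units. Set $\xi_i=e_j$ in batch $j$, and $\xi_i=0$ outside the batches. We bound the maximal risk below by the Bayes risks of two priors. Under both, $y_i(0)=1/2$ for all $i$.

\emph{The penalty term.} Let $y_i(1)$ be constant within each batch, equal to $0$ or $1$ by independent fair coins, and equal to $1/2$ outside the batches. Then $c_i=\ip\beta{\xi_i}$ for some $\beta$ with $\|\beta\|^2\le d/4\le M^2$, so the prior is supported on $\mathcal Y(\sigma,M)$. A batch contains no treated unit with probability at least $1-m\pi\ge1/2$. Each such batch contributes $m^2/(4n^2)$ to the posterior variance of $\psi$. The Bayes risk is thus at least $dm^2/(8n^2)\ge M^2/(128(n\pi)^2)$.

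\emph{The residual term.} Draw $\vartheta$ uniformly from $[0,1]$, and given $\vartheta$ draw independent Bernoulli$(\vartheta)$ variables $U_i$. Set $y_i(1)=1/2+\sigma(2U_i-1)/(1-\pi)\in[0,1]$. Then $s^2(0)=\sigma^2$, so this prior is also supported on $\mathcal Y(\sigma,M)$. Condition on an assignment with $k$ treated units. The expected posterior variance of $\vartheta$ is $1/(6(k+2))$. By the law of total variance, the posterior variance of $n^{-1}\sum_iU_i$ is at least $(1-k/n)^2$ times that of $\vartheta$. The function $k\mapsto(1-k/n)^2/(k+2)$ is convex and $\E k=n\pi\ge1$. The Bayes risk is therefore at least
\[
\frac{4\sigma^2}{(1-\pi)^2}\cdot\frac{(1-\pi)^2}{6(n\pi+2)}\ge\frac{2\sigma^2}{9n\pi}.\qedhere
\]
\end{proof}

\end{document}
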